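# A well-conditioned interior method with small componentwise backward error for solvable convex quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We regularize the step equations of an interior method by terms that are small relative to each entry of the data. The method applies to every solvable convex quadratic problem with inequality constraints and nonnegative variables. It needs no rank, interiority or strict complementarity condition. Let $N$ count variables and constraints, let $k$ bound the number of nonzeros in a row of the Hessian, and let $\rho$ be a known bound on the data and on one primal-dual solution. After $O(\sqrt N\Lambda)$ Newton steps, where $\Lambda=O(\log(N\rho/\epsilon))$, the optimality conditions hold to accuracy $\epsilon$ for data whose entries have changed by a relative amount at most $\omega$. The two occurrences of the constraint matrix are perturbed separately. Each step solves one symmetric quasidefinite system with the usual saddle-point sparsity and condition number $O((\Lambda+k)/\omega)$. Barring overflow and underflow, the result holds in floating-point arithmetic with $\log_2(1/\omega)+O(\log(N+\Lambda))$ significant bits. If the nonzero data are at least $1/\rho$ in magnitude, $\epsilon=0$ is attained with $\Lambda=O(N\log(N\rho/\omega))$.

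**Keywords:** Convex quadratic optimization, interior methods, quasidefinite systems, condition number, regularization, componentwise backward error

## 1 Introduction

This paper concerns the problem

$$
\underset{x}{\text{minimize}}\ \ c^Tx+\tfrac12x^THx\quad\text{subject to}\quad Ax\ge b,\ \ x\ge0, \tag{1}
$$

where $H$ is symmetric positive semidefinite and $A\in\mathbb R^{m\times n}$, with $m,n\ge1$. An equality may be entered as two inequalities, a case to which we return in Corollary 1.

The linear systems of an interior method usually grow ill-conditioned near a solution. Ghannad, Orban, and Saunders (2020) analyze a symmetric formulation, $K_{2.5}$, whose condition number stays bounded under strict complementarity. Their bound depends on the smallest nonzero components of the solution and on two regularization parameters $\delta_1$ and $\delta_2$.

Those parameters change the problem by absolute amounts, so the problem must be well scaled. For instance, if we minimize $x\ge 0$ subject to $x\ge b$ with $0<b\le\delta_2^2$, the regularized solution is $x=0$ and the constraint is ignored. Rescaling cures this example, but in general the right scaling depends on the unknown solution. We ask whether the systems can be kept well conditioned on degenerate and badly scaled problems while every constraint is respected on its own scale.

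Proximal regularization preserves the solution (Friedlander and Orban, 2012). However, the polynomial bound of Pougkakiotis and Gondzio (2021) drives the regularization to zero, and with fixed regularization the rate depends on an error-bound constant (Cipolla and Gondzio, 2022). Basis preconditioners give a bound that is independent of the iterate but depends on a condition measure of $A$ (Monteiro, O'Neal, and Tsuchiya, 2004). Arrizabalaga and Manchester (2026) obtain a spectrally bounded system by parametrizing complementarity.

In finite precision, Wright (2001) gives a local analysis. Neuenhofen and Bellavia (2017) treat arbitrary convex quadratic problems, with a normwise tolerance that dictates the precision. For linear optimization, Ghadiri, Peng, and Vempala (2023) use a number of bits that grows with the logarithms of $1/\epsilon$, of the condition number of $A$, and of the ratio of outer to inner radius.

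We use instead the componentwise backward error of Oettli and Prager (1964), which preserves zeros and is invariant under row and column scaling. For linear equations, the classical guarantee of this type requires limits on conditioning and scaling (Skeel, 1980). For linear optimization, width-independent methods give entrywise relative guarantees on packing and covering problems, whose data are nonnegative (Young, 2001).

For every solvable problem (1), given a bound $\rho$ on the data and on a solution, this paper provides:

1. a convex-concave regularization whose step equations have condition number at most $1+\ell+1/\eta$, where $\eta$ is the regularization parameter and $\ell$ is the logarithm of the spread of the iterate (Theorem 1);
2. an interior method with the customary square-root iteration bound and small componentwise backward error in the optimality conditions (Theorem 2);
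3. the same guarantee in floating-point arithmetic without overflow or underflow, with a number of significant bits that grows only as $\log\log(\rho/\epsilon)$ for fixed dimension and backward error (Theorem 2);
4. finite termination with exact complementarity, when the nonzero data are at least $1/\rho$ in magnitude (Theorem 3).

We know of no earlier interior method with such a guarantee.

The new ingredient is the term $\sum_{ij}|A_{ij}|\,y_ix_j\log(x_j/y_i)$. Its closest relatives are the entropic regularizers weighted by matrix entries of Sherman (2017) and Boob, Sawlani, and Wang (2019), which serve as distance-generating functions in first-order methods. Our norm estimate is the Schur test, used in a similar way by Pock and Chambolle (2011). The path-following argument follows the standard pattern for monotone problems (Nesterov and Nemirovskii, 1994; Potra and Ye, 1996).

Section 2 defines the backward error, and Section 3 collects tools. Section 4 derives the formulation and bounds its eigenvalues. Section 5 analyzes the iteration, Section 6 proves the main results, and Section 7 discusses their limits.

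### Notation

We set $N:=n+m$ and let $k$ be the largest number of nonzeros in a row of $H$. The vector of ones is $e$. For a vector $v$, we write $V:=\operatorname{diag}(v)$. Absolute values, inequalities and the positive part $(\cdot)_+$ act entrywise, while $\succeq$ is the semidefinite order. Norms are Euclidean, and $\|a\|_D:=\|D^{1/2}a\|$. Logarithms are natural unless a base is shown, and constants in $O(\cdot)$ are absolute.

By floating-point arithmetic we mean binary arithmetic without overflow or underflow, in which the four operations, the square root and the logarithm have relative error at most $u$. The data are then floating-point numbers.

## 2 Optimality conditions and backward error

Let $y$ be the multiplier of $Ax\ge b$, and define

$$
v:=\begin{bmatrix}x\\y\end{bmatrix},\qquad M:=\begin{bmatrix}H&-A^T\\A&0\end{bmatrix},\qquad q:=\begin{bmatrix}c\\-b\end{bmatrix}.
$$

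Then $M+M^T\succeq0$, and the optimality conditions of (1) are

$$
v\ge0,\qquad Mv+q\ge0,\qquad v^T(Mv+q)=0. \tag{2}
$$

**Assumption 1** *System (2) has a solution $v^*$, and a known number $\rho\ge1$ bounds the absolute values of the entries of $H$, $A$, $b$, $c$ and $v^*$.*

**Definition 1 (Componentwise solution)** *An $\omega$-perturbation consists of a symmetric $\tilde H\succeq0$, matrices $A_p\ge A_d$ and vectors $\tilde b$, $\tilde c$ with*

$$
|\tilde H-H|\le\omega|H|,\quad |A_p-A|\le\omega|A|,\quad |A_d-A|\le\omega|A|,\quad |\tilde b-b|\le\omega|b|,\quad |\tilde c-c|\le\omega|c|.
$$

*A point $v\ge0$ is an $(\omega,\epsilon)$-solution if, for some $\omega$-perturbation, the vector*

$$
w=\begin{bmatrix}z\\s\end{bmatrix}:=\begin{bmatrix}\tilde Hx+\tilde c-A_d^Ty\\A_px-\tilde b\end{bmatrix} \tag{3}
$$

*satisfies $w\ge-\epsilon e$ and $Vw\le\epsilon^2e$.*

When $\epsilon=0$, the perturbed optimality conditions hold exactly. The two copies of $A$ are perturbed separately, as in the componentwise analysis of augmented systems by Arioli, Duff, and de Rijk (1989). The ordering $A_p\ge A_d$ gives such a point a direct meaning for (1).

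**Proposition 1 (Interpretation)** *Let $v$ be an $(\omega,\epsilon)$-solution and $\tilde\phi(x):=\tilde c^Tx+\frac12x^T\tilde Hx$.*

*(a) We have $(A+\omega|A|)x\ge b-\omega|b|-\epsilon e$. Every $\bar x\ge0$ with $(A-\omega|A|)\bar x\ge b+\omega|b|$ satisfies*
$$\tilde\phi(x)\le\tilde\phi(\bar x)+\epsilon\, e^T\bar x+N\epsilon^2.$$

*(b) If $\epsilon=0$, then $v$ is an exact primal-dual solution of (1) with data $(\tilde H+D_1^2,\hat A,\tilde b,\tilde c)$, where $|\hat A-A|\le\omega|A|$ and $D_1$ is diagonal with $D_1^2x\le2\omega|A|^Ty$.*

**Proof.** The first inequality in (a) follows from $s\ge-\epsilon e$. Next, $\nabla\tilde\phi(x)=z+A_d^Ty$, while $A_d\bar x\ge\tilde b$ and $A_dx\le\tilde b+s$. Hence

$$
\nabla\tilde\phi(x)^T(\bar x-x)\ge z^T\bar x-z^Tx-y^Ts\ge-\epsilon\,e^T\bar x-N\epsilon^2,
$$

and convexity completes (a).

For (b), if $x_j>0$, take column $j$ of $\hat A$ from $A_p$ and set $(D_1^2)_{jj}:=((A_p-A_d)^Ty)_j/x_j$. Otherwise, take the column from $A_d$ and set $(D_1)_{jj}:=0$. The slacks of the resulting problem at $v$ are $z$ and $s$. □

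## 3 Preliminary results

With $\operatorname{diag}(H)$ denoting the diagonal part of $H$, let

$$
G:=\begin{bmatrix}0&|A|^T\\|A|&0\end{bmatrix},\qquad C:=\begin{bmatrix}k\operatorname{diag}(H)&0\\0&0\end{bmatrix}.
$$

**Lemma 1 (Schur test)** *(a) If $v=(x,y)\ge0$ and $v'=(x',y')\ge0$, then $x^T|H|x'\le\frac12(v^TCv+v'^TCv')$. In particular, $v^T|M|v\le v^T(G+C)v$.*

*(b) If $v>0$, $\eta>0$, and $D\succeq\eta(C+V^{-1}\operatorname{diag}(Gv))$ is diagonal and positive definite, then $\|D^{-1/2}|M|D^{-1/2}\|\le1/\eta$.*

**Proof.** For (a), sum $2|H_{ij}|x_ix_j'\le H_{ii}x_i^2+H_{jj}x_j'^2$ over the nonzeros of $H$.

For (b), let $a\ge0$. Multiply $2a_ia_j\le a_i^2v_j/v_i+a_j^2v_i/v_j$ by $G_{ij}$ and sum to get $a^TGa\le\sum_ia_i^2(Gv)_i/v_i$. With (a), this gives $a^T|M|a\le a^TDa/\eta$. The norm of a symmetric nonnegative matrix is the maximum of its Rayleigh quotient over nonnegative vectors. □

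Errors will reach us as perturbations of rows of $M$. The next lemma converts them to the form of Definition 1.

**Lemma 2 (Restoring structure)** *Let $\Lambda\ge2$ and $0<\eta\le\omega/(\Lambda+2k)$. Let $S$ be skew-symmetric with $|S|\le(\Lambda-2)G$, and let $\Sigma_1$, $\Sigma_2$ be diagonal with $\|\Sigma_1\|\le\frac15$ and $\|\Sigma_2\|\le\frac1{10}$. Define*

$$
M':=M+\eta(G+C+S+\Sigma_1|M|+\Sigma_2C),\qquad q':=q+\eta(I+\Sigma_1)|q|.
$$

*For each $v\ge0$, there is an $\omega$-perturbation for which the vector (3) equals $M'v+q'$.*

**Proof.** Set $(\tilde c,-\tilde b):=q'$, so that the relative change in $b$ and $c$ is at most $\frac65\eta\le\omega$. Let $A_p$ and $-A_d^T$ be the off-diagonal blocks of $M'$. Both $A_p$ and $A_d$ are within $\eta\Lambda|A|$ of $A$. The skew term cancels in their difference, so $A_p-A_d\ge\frac85\eta|A|$.

It remains to symmetrize the leading block when $H\ne0$. Write $\sigma_i:=(\Sigma_1)_{ii}$, and order the variables so that $\sqrt{H_{ii}}\,x_i$ is nondecreasing. For $i<j$, set $B_{ij}=B_{ji}:=\sigma_i|H_{ij}|$. Then $(Bx)_j=\sigma_j(|H|x)_j$ holds provided

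$$
B_{jj}x_j=\sigma_jH_{jj}x_j+\sum_{i<j}(\sigma_j-\sigma_i)|H_{ij}|x_i.
$$

For $i<j$, the ordering gives $|H_{ij}|x_i\le\sqrt{H_{jj}H_{ii}}\,x_i\le H_{jj}x_j$. The equation therefore has a solution with $|B_{jj}|\le\frac25kH_{jj}$, including when $x_j=0$.

Let $\tilde H$ be $H+\eta B$ plus the leading block of $\eta(I+\Sigma_2)C$. It acts on $x$ as the leading block of $M'$ does. Diagonal entry $j$ of $\tilde H-H$ lies between $\frac12\eta kH_{jj}$ and $\frac32\eta kH_{jj}$, and the off-diagonal entries are at most $\frac15\eta|H_{ij}|$ in magnitude. Thus $|\tilde H-H|\le2\eta k|H|$, and Lemma 1(a) gives $\tilde H\succeq H$. □

We also use three known facts on linear solvers.

**Proposition 2** *Consider $Ka=r$ of order $N$, with $\|K\|\le\kappa$ and $\kappa\ge1$.*

*(a) (Greenbaum, 1997, Section 3.1) If $K$ is symmetric and $\|K^{-1}\|\le1$, then $2j$ iterations of MINRES in exact arithmetic, started at zero, give relative residual at most $2((\kappa-1)/(\kappa+1))^j$.*

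*(b) (Higham, 2002, Theorem 19.5) If $\|K^{-1}\|\le2$ and $N^{5/2}\kappa u$ is below an absolute constant, Householder QR computes $\hat a$ with $(K+\Delta K)\hat a=r+\Delta r$, where $\|\Delta K\|=O(N^{5/2}\kappa u)$ and $\|\Delta r\|=O(N^2u)\|r\|$.*

*(c) (Mathias, 1992; Higham, 2002, Theorem 9.4 and Section 10.4) Suppose that changing the signs of some rows of $K$ gives a matrix $T$ with $T+T^T\succeq I$, and that $N^2\kappa^2u$ is below an absolute constant. Then Gaussian elimination without pivoting, in any symmetric ordering, computes $\hat a$ with $(K+\Delta K)\hat a=r$ and $\|\Delta K\|=O(N^2\kappa^2u)$.*

## 4 A new system formulation

For $v>0$ and positive parameters $\eta$, $\delta$, $\mu$, consider the regularized barrier Lagrangian

$$
\begin{aligned}
\mathcal L(x,y):={}&(c+\eta|c|)^Tx+\tfrac12x^T(H+\eta k\operatorname{diag}(H))x-y^T(Ax-b+\eta|b|)\\
&+\eta\sum_{i,j}|A_{ij}|\,y_ix_j\log\frac{x_j}{y_i}+\tfrac{\delta}{2}(\|x\|^2-\|y\|^2)-\mu\sum_j\log x_j+\mu\sum_i\log y_i.
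\end{aligned}
$$

It is convex in $x$ and concave in $y$. The parameter $\eta$ stays fixed and controls the conditioning. The parameter $\delta$ supplies a starting point and keeps the iterates bounded. Both $\delta$ and $\mu$ will become negligible.

Let $S=S(v)$ be the skew-symmetric matrix with $S_{ij}:=G_{ij}\log(v_i/v_j)$. The residual $g:=(\nabla_x\mathcal L,-\nabla_y\mathcal L)$ is

$$
g(v)=Mv+q+\eta\big((G+C+S)v+|q|\big)+\delta v-\mu V^{-1}e. \tag{4}
$$

The function $v_j(1+\log(v_i/v_j))$ has partial derivatives $v_j/v_i$ and $\log(v_i/v_j)$. The Jacobian of $g$ is therefore

$$
J=D+M+\eta S,\qquad D:=\eta\big(C+V^{-1}\operatorname{diag}(Gv)\big)+\delta I+\mu V^{-2}. \tag{5}
$$

Partition $D=\operatorname{diag}(D_x,D_y)$, and define $A_v$ by $(A_v)_{ij}:=A_{ij}+\eta|A_{ij}|\log(y_i/x_j)$. The step equations $J\Delta v=-r$ are equivalent to

$$
\underbrace{\begin{bmatrix}-(I+D_x^{-1/2}HD_x^{-1/2})&D_x^{-1/2}A_v^TD_y^{-1/2}\\D_y^{-1/2}A_vD_x^{-1/2}&I\end{bmatrix}}_{K}
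\begin{bmatrix}D_x^{1/2}\Delta x\\D_y^{1/2}\Delta y\end{bmatrix}
=\begin{bmatrix}D_x^{-1/2}r_x\\-D_y^{-1/2}r_y\end{bmatrix}. \tag{K}
$$

The matrix $K$ is symmetric quasidefinite (Vanderbei, 1995). It is a diagonal scaling of $K_{2.5}$ for the constraint matrix $A_v$, with $Z=\mu X^{-1}$, primal regularization $D_x-X^{-1}Z$ and dual regularization $D_y$.

### 4.1 Eigenvalues of K

**Theorem 1 (Eigenvalues at any positive point)** *Let $v>0$ and $\ell:=\max_{i,j}\log(v_i/v_j)$. Then $K$ has $n$ eigenvalues in $[-\kappa,-1]$ and $m$ eigenvalues in $[1,\kappa]$, where*
$$\kappa:=1+\ell+1/\eta.$$

**Proof.** The inertia follows from quasidefiniteness. Up to row signs, $K$ equals $T:=I+D^{-1/2}(M+\eta S)D^{-1/2}$. Because $T+T^T\succeq2I$, every singular value of $K$ is at least one. Because $|M+\eta S|\le(1+\eta\ell)|M|$, Lemma 1(b) gives $\|T\|\le1+(1+\eta\ell)/\eta$. □

The bound involves neither the data nor $\delta$ and $\mu$. The price is a relative change of order $\eta(1+\ell)$ in the entries of $A$. For a single entry, the regularizer $\psi=\eta xy\log(x/y)$ has curvature $(\psi_{xx}|\psi_{yy}|)^{1/2}=\eta$ everywhere. No regularizer achieves a better order of curvature for the same backward error.

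**Proposition 3 (Curvature and backward error)** *Let $R>1$, and let $\psi$ be a $\mathcal C^2$ convex-concave function on $[1,R]^2$ with $|\psi_x|\le\omega y$ and $|\psi_y|\le\omega x$. Then $(\psi_{xx}|\psi_{yy}|)^{1/2}\le2\omega/\log R$ at some point.*

**Proof.** For each $y$, we have $\int_1^R(x\psi_{xx}/y)\,dx/x\le2\omega$. Hence $x\psi_{xx}/y$ has mean at most $2\omega/\log R$ with respect to the normalized measure $dx\,dy/(xy)$. The same holds for $y|\psi_{yy}|/x$. At some point the arithmetic mean of these two functions obeys the bound, and so does their geometric mean. □

## 5 An interior solver

Assumption 1 is in force from here on. Choose $\omega\in(0,\frac12]$ and a power of two $\Gamma\ge100N\rho$. Set $\Lambda:=24\log\Gamma$, let $\eta$ be the largest power of two not exceeding $\omega/(\Lambda+2k)$, and put

$$
\theta:=\frac1{250\sqrt N},\qquad \xi:=\frac{\eta\theta}{120\Lambda}.
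$$

Note that $\eta\le1/200$, $\eta\Lambda\le\frac12$ and $\eta k\le\frac14$.

For very small $\mu$, rounding the iterate can move it out of the usual neighborhoods of the central path. We therefore disregard the part of each residual that rounding could explain. For a tolerance $\tau\ge0$, define

$$
t:=|M|v+|q|+\delta v+\mu V^{-1}e,\qquad p:=(|g|-\tau t)_+,\qquad \lambda:=\|p\|_{D^{-1}}/\sqrt\mu. \tag{6}
$$

The vector $t$ gives the size of the terms in each equation, and $\lambda$ is our proximity measure.

**Algorithm 1.** Start from $v=\Gamma^2e$, $\delta=\Gamma^2$, $\mu=\Gamma^6$ and $\tau=0$. While $\mu>\Gamma^{-6}$:

1. If $\delta>\Gamma^{-6}$, multiply $\delta$ by a factor in $[1-\theta,1-\theta/2]$. Otherwise, multiply $\mu$ by such a factor.
2. Form $r:=\operatorname{sign}(g)\,(|g|-(\tau+\xi)t)_+$, entrywise.
3. Solve (K) approximately for $\Delta v$.
4. Replace $v$ by $v^+\approx v+\Delta v$, and $\tau$ by $\tau+3\xi$.

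The computed quantities need only satisfy

$$
|r|\le p\quad\text{and}\quad|g-r|\le(\tau+2\xi)t, \tag{7a}
$$
$$
\|J\Delta v+r\|_{D^{-1}}\le\tfrac1{10}\|r\|_{D^{-1}}, \tag{7b}
$$
$$
\big|\log\big(v_i^+/(v_i+\Delta v_i)\big)\big|\le\xi/5\quad\text{for all } i. \tag{7c}
$$

Condition (7b) asks for a relative residual of $1/10$ in (K).

The number of iterations is at most $40(\log\Gamma)/\theta+2\le2\Lambda/\theta$. Consequently, throughout the run,

$$
\tau\le\eta/20,\qquad \tfrac12\Gamma^{-6}\le\delta\le\Gamma^2,\qquad \tfrac12\Gamma^{-6}\le\mu\le\Gamma^6. \tag{8}
$$

### 5.1 Points near the path

**Lemma 3 (Backward error during the iterations)** *Suppose that (8) holds, $v>0$ and $\lambda\le1/50$. There is a diagonal $\Sigma$ with $\|\Sigma\|\le1/10$ such that*

$$
(M+E)v+\tilde q+\delta(I+\Sigma)v=\mu(I-\Sigma)V^{-1}e, \tag{9}
$$

*where $E:=\eta(G+C+S+\Sigma|M|+\Sigma C)$ and $\tilde q:=q+\eta(I+\Sigma)|q|$. Moreover,*

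$$
\delta\|v\|^2\le3N\mu+(1+\delta)\Gamma^3\qquad\text{and}\qquad\Gamma^{-16}e\le v\le\Gamma^7e. \tag{10}
$$

**Proof.** Since $D_{ii}v_i^2\ge\mu$, we have $p_i\le\lambda\sqrt{\mu D_{ii}}\le\lambda D_{ii}v_i$. Therefore

$$
|g|\le\tau t+\tfrac1{50}Dv\le\tfrac1{10}\Big[\eta\big((|M|+C)v+|q|\big)+\delta v+\mu V^{-1}e\Big].
$$

Writing $g$ as $-\Sigma$ times the bracket and substituting in (4) gives (9).

We next take the inner product of (9) with $v-v^*$, beginning with the term in $E$. Let $\chi:=v^T(G+C)v$. Skew-symmetry of $S$ and Lemma 1(a) give $v^TEv\ge0.8\,\eta\chi$.

The inequality $\log s\le2\sqrt s-2$ implies

$$
v_j\big(1.1+\log(v_i/v_j)\big)\le2\sqrt{v_iv_j}. \tag{11}
$$

Also, $2\rho\sqrt{v_iv_j}\le\frac12v_iv_j+2\rho^2$. Both $v^{*T}Cv$ and $x^{*T}|H|x$ are at most $\frac12(v^TCv+\rho^2e^TCe)$. Hence

$$
v^{*T}Ev\le\eta\Big[v^{*T}(1.1G+S)v+1.1\,v^{*T}Cv+0.1\,x^{*T}|H|x\Big]\le\eta\big[0.6\chi+2\rho^2e^T(G+C)e\big].
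$$

As $e^T(G+C)e\le N^2\rho$, we conclude that $(v-v^*)^TEv\ge-2\eta N^2\rho^3$.

The other terms satisfy

$$
\begin{aligned}
(v-v^*)^T(Mv+q)&\ge(v-v^*)^T(Mv^*+q)\ge0,\\
(v-v^*)^T(\tilde q-q)&\ge-1.1\,\eta N\rho^2,\\
(v-v^*)^T(I+\Sigma)v&\ge0.45\|v\|^2-0.55N\rho^2,\\
(v-v^*)^T(I-\Sigma)V^{-1}e&\le1.1N.
\end{aligned}
$$

The first line uses $M+M^T\succeq0$ and (2). The second uses $\tilde q\ge q$, and the third uses $v_i(v_i-v_i^*)\ge\frac12(v_i^2-v_i^{*2})$. Combining these bounds yields

$$
\delta\|v\|^2\le3N\mu+2\delta N\rho^2+N^2\rho^3,
$$

which implies the first part of (10). By (8), $\|v\|^2\le8N\Gamma^{12}\le\Gamma^{14}$.

Finally, (11) gives $(Ev)_i\le3.2\,\eta N\rho\Gamma^7$. Row $i$ of (9) then shows that

$$
0.9\,\mu/v_i\le2N\rho\Gamma^7+2\rho+1.1\Gamma^9\le2\Gamma^9,
$$

and so $v_i\ge\Gamma^{-16}$. □

### 5.2 One iteration

**Lemma 4 (Proximity is maintained)** *The starting point has $\lambda\le1/100$. If an iteration begins with $v>0$ and $\lambda\le1/100$ and satisfies (7), it ends with $v^+>0$ and $\lambda\le1/100$.*

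**Proof.** At the start, $S=0$ and $\delta v=\mu V^{-1}e$, so $|g|\le2N\rho\Gamma^2e$. Since $D\succeq\Gamma^2I$ and $\sqrt\mu=\Gamma^3$, we get $\lambda\le2N^{3/2}\rho/\Gamma^2\le1/100$.

*The parameter update.* Reducing $\mu$ increases $p$ by at most $(1+\tau)\theta\mu V^{-1}e$, and $\|\mu V^{-1}e\|_{D^{-1}}\le\sqrt{N\mu}$. Reducing $\delta$ increases $p$ by at most $(1+\tau)\theta\delta v$. In that case $\mu=\Gamma^6$, so (10) gives $\|\delta v\|_{D^{-1}}\le\sqrt\delta\|v\|\le2\sqrt{N\mu}$. Both $D$ and $\mu$ retain at least the fraction $1-\theta$ of their values. After step 1, therefore,

$$
\lambda\le\frac{0.01+2(1+\tau)\theta\sqrt N}{1-\theta}\le\frac1{50}.
$$

*The Newton step.* Theorem 1, (7a) and (7b) give

$$
\|\Delta v\|_D\le\|J\Delta v\|_{D^{-1}}\le1.1\|p\|_{D^{-1}}\le\nu\sqrt\mu,\qquad\nu:=0.022.
$$

Put $a:=V^{-1}\Delta v$ and $v':=v+\Delta v$. Then $|a|\le\nu e$, so $v'>0$, and (5) gives $D(v')\succeq(1-\nu)^2D$.

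Let $f:=g(v')-g(v)-J\Delta v$. With $s_{ij}:=(1+a_i)/(1+a_j)$, direct calculation from (4) gives

$$
-v_if_i=\frac{\mu a_i^2}{1+a_i}+\eta\sum_jG_{ij}v_iv_j(1+a_j)(s_{ij}-1-\log s_{ij}).
$$

Because $0\le s-1-\log s\le(s-1)^2/s$,

$$
0\le(1+a_j)(s_{ij}-1-\log s_{ij})\le\frac{(a_i-a_j)^2}{1+a_i}\le\frac{2(a_i^2+a_j^2)}{1-\nu}.
$$

Summing over $i$ and using the symmetry of $G$, we obtain $\sum_iv_i|f_i|\le4\|\Delta v\|_D^2/(1-\nu)$. As $D\succeq\mu V^{-2}$,

$$
\|f\|_{D^{-1}}\le\frac{4\nu^2}{1-\nu}\sqrt\mu.
$$

The tolerance $\tau t$ also moves with the iterate. We have $|t(v')-t(v)|\le|M||\Delta v|+D|\Delta v|/(1-\nu)$, so Lemma 1(b) gives

$$
\|t(v')-t(v)\|_{D^{-1}}\le2\nu\sqrt\mu/\eta.
$$

Let $\tau':=\tau+2\xi\le\eta/20$. From $g(v')=(g-r)+(r+J\Delta v)+f$ and (7a),

$$
p':=\big(|g(v')|-\tau't(v')\big)_+\le\tau'|t(v')-t(v)|+|r+J\Delta v|+|f|.
$$

Consequently,

$$
\frac{\|p'\|_{D(v')^{-1}}}{\sqrt\mu}\le\frac1{1-\nu}\left(\frac\nu{10}+\frac1{500}+\frac{4\nu^2}{1-\nu}\right)<0.007.
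$$

*Storing the iterate.* Put $\sigma:=\xi/5$, and join $v'$ to $v^+$ by a straight segment in logarithmic coordinates. By (10), ratios of components on this segment are at most $\Gamma^{24}$, so $\eta|S|\le G/2$. At each point $\hat v$ of the segment, we also have $D(\hat v)\hat v\le t(\hat v)$. Thus

$$
|J(\hat v)|\,\hat v\le3t(\hat v)\le3\exp(\sigma)\,t(v^+).
$$

Integrating along the segment gives

$$
|g(v^+)|\le p'+(\tau'+3\sigma)\exp(\sigma)\,t(v^+)\le p'+(\tau+3\xi)\,t(v^+).
$$

Since $D(v^+)\succeq\exp(-2\sigma)D(v')$, the new proximity is at most $0.007\exp(\sigma)\le1/100$. □

## 6 Complexity and backward stability

**Theorem 2 (Conditioning, complexity and backward error)** *Under Assumption 1, let $\omega\in(0,\frac12]$, let $\Gamma\ge100N\rho$ be a power of two, and let $\Lambda=24\log\Gamma$. If each iteration satisfies (7), Algorithm 1 returns an $(\omega,1/\Gamma)$-solution after at most $500\sqrt N\Lambda$ iterations. At every iteration,*

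$$
\operatorname{cond}(K)\le\frac{4(\Lambda+2k)}{\omega}.
$$

*There is an absolute constant $c_0>0$ such that (7) holds in each of the following implementations:*

*(a) exact arithmetic, with at most $12(\Lambda+2k)/\omega$ MINRES iterations per step;*

*(b) floating-point arithmetic with Householder QR, if*
$$u\le\frac{c_0\,\omega}{N^{3/2}(\Lambda+N)^2};$$

*(c) floating-point arithmetic with Gaussian elimination in any symmetric ordering and without pivoting, if*
$$u\le\frac{c_0\,\omega^2}{N^2(\Lambda+N)^2}.$$

**Proof.** The iteration bound is $2\Lambda/\theta$. By Lemma 4, Lemma 3 applies to every iterate. Hence $\ell\le23\log\Gamma\le\Lambda-2$, and Theorem 1 gives

$$
\|K^{-1}\|\le1,\qquad\|K\|\le2/\eta\le4(\Lambda+2k)/\omega. \tag{12}
$$

On termination, $\delta,\mu\le\Gamma^{-6}$. Then (10) gives $\delta\|v\|^2\le2\Gamma^3$, and so $1.1\,\delta\|v\|\le1/\Gamma$. By (9), the vector $w:=(M+E)v+\tilde q$ satisfies

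$$
w\ge-e/\Gamma,\qquad Vw\le1.1\,\mu e\le e/\Gamma^2. \tag{13}
$$

Lemma 2 with $\Sigma_1=\Sigma_2=\Sigma$ shows that $v$ is an $(\omega,1/\Gamma)$-solution.

We verify (7) by induction on the iterations, so that (10) and (12) are available at the current point.

*Case (a).* Conditions (7a) and (7c) are immediate. Proposition 2(a) with $\kappa=2/\eta$ and $2j=6/\eta$ gives relative residual at most $2\exp(-3)<1/10$.

*Cases (b) and (c).* The hypothesis of (c) implies that of (b). The latter gives

$$
Nu=O(c_0)\,\xi\qquad\text{and}\qquad N^{5/2}u/\eta=O(c_0).
$$

For small $c_0$, step 1 can therefore be carried out and (7c) holds.

Each $\log(v_i/v_j)$ is computed with absolute error $O(\Lambda u)$, and $\eta\Lambda\le\frac12$. Row $i$ of (4) is a sum of $O(N)$ terms whose magnitudes total $O(t_i)$. Hence $g$ is computed with error $O(Nu)\,t$. The same is true of the threshold $(\tau+\xi)t$, with $\tau$ evaluated from the iteration counter. For small $c_0$, both errors are at most $\xi t/2$.

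Let $r$ be the exact result of applying the formula of step 2 to these two computed vectors. The error bounds imply $|r|\le(|g|-\tau t)_+$ and $|g-r|\le(\tau+2\xi)t$, which is (7a).

The entries of $D$ are sums of nonnegative terms and have relative error $O(Nu)$. So do the entries of the right-hand side of (K), including the rounding of $r$. The error in forming $K$ is bounded entrywise by $O(Nu)D^{-1/2}|M|D^{-1/2}$. By Lemma 1(b), its norm is $O(Nu/\eta)$.

In case (c), we also have $N^2u/\eta^2=O(c_0)$. Proposition 2(b) or (c) now shows that the computed solution solves (K) with a matrix perturbation of norm $O(c_0)$ and a relative perturbation $O(c_0)$ of the right-hand side. By (12), it has norm at most $2\|r\|_{D^{-1}}$ and residual $O(c_0)\|r\|_{D^{-1}}$. Rescaling it to obtain $\Delta v$ adds $O(Nu/\eta)\|r\|_{D^{-1}}$ to the residual. Thus (7b) holds for small $c_0$. □

To reach accuracy $\epsilon\le1$, take the least admissible $\Gamma\ge1/\epsilon$, so that $\Lambda=O(\log(N\rho/\epsilon))$. Case (b) then needs $\log_2(1/\omega)+O(\log(N+\Lambda))$ significant bits. In particular, $\epsilon$ may lie far below $u$. Case (c) needs about twice as many bits and has the fill of a sparse Cholesky factorization.

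We now remove the absolute error altogether.

**Theorem 3 (Finite termination)** *Under Assumption 1, let $\omega\in(0,\frac12]$, and suppose that every nonzero entry of $H$, $A$, $b$, $c$ has magnitude at least $1/\rho$. Let $\gamma$ be the least power of two with $\gamma\ge N\rho/\omega$. Set $\beta:=\gamma^{10}$ and $\Gamma:=\beta^{N+1}$, and run Algorithm 1 as in Theorem 2.*

*Choose $\alpha\in\{1,\beta^{-1},\dots,\beta^{-N}\}$ so that no component of the output lies in $[\alpha/\beta,\alpha)$, and replace the components below $\alpha$ by zero. The result $\bar v$ is an $(\omega,0)$-solution.*

*The run takes $O(N^{3/2}\log\gamma)$ iterations, and $\operatorname{cond}(K)=O(N\omega^{-1}\log\gamma)$ throughout. With Householder QR, it suffices that $u\le c_1\omega/(N^{7/2}\log^2\gamma)$ for an absolute constant $c_1>0$.*

**Proof.** We have $\gamma\ge4$ and $\Lambda=240(N+1)\log\gamma$, so the last paragraph follows from Theorem 2. Moreover, $\Lambda+2k\le181N\gamma$, whence

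$$
30N\rho^2/\eta\le10860\,\gamma^3\le\beta. \tag{14}
$$

There are $N+1$ disjoint intervals and only $N$ components, so $\alpha$ exists. Note that $1/\Gamma\le\alpha/\beta$.

Keep $E$, $\tilde q$ and $w$ from (13). They satisfy $|M+E|\le2|M|$ and $|\tilde q|\le2|q|$. Put $\bar w:=(M+E)\bar v+\tilde q$. The discarded components are below $\alpha/\beta$, so

$$
|\bar w-w|\le(2N\rho\alpha/\beta)\,e.
$$

Define the violation $\zeta$ by $\zeta_i:=\bar w_i$ if $\bar v_i>0$, and $\zeta_i:=\min(\bar w_i,0)$ otherwise. By (13), $w_i\ge-1/\Gamma$ for all $i$, and $w_i\le1/\Gamma$ when $v_i\ge\alpha$. Hence $|\zeta_i|\le3N\rho\alpha/\beta$.

Let $\bar t:=|M|\bar v+|q|$. If $\bar t_i=0$, then $\bar w_i=0$ and $\zeta_i=0$. Otherwise $\bar t_i\ge\alpha/\rho$, and (14) gives $|\zeta_i|\le\eta\bar t_i/10$. Thus $\zeta=-\eta\Sigma'\bar t$ for a diagonal $\Sigma'$ with $\|\Sigma'\|\le1/10$. The vector

$$
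\bar w-\zeta=(M+E+\eta\Sigma'|M|)\bar v+\tilde q+\eta\Sigma'|q|
$$

is nonnegative and vanishes wherever $\bar v$ is positive. Apply Lemma 2 with $\Sigma_1=\Sigma+\Sigma'$ and $\Sigma_2=\Sigma$. □

If $Ax=b$ is entered as two inequalities, the theorems apply as stated, but they measure the dual error against the two multipliers separately. Widening the equalities slightly gives a statement about their difference.

**Corollary 1 (Equality constraints)** *Let $0<\omega\le\frac14$, and replace $Ax=b$ by $A^\pm x\ge b^\pm$, where*

$$
2\omega|A|\le A^\pm\mp A\le3\omega|A|,\qquad2\omega|b|\le\pm b-b^\pm\le3\omega|b|.
$$

*Suppose that the widened problem satisfies the assumptions of Theorem 3; in particular, it must be bounded below. Let $(x,y^+,y^-)$ be the result. Then $(x,y^+-y^-)$ satisfies the optimality conditions of the equality-constrained problem exactly, after relative changes of at most $5\omega$ in the entries of the data. The two copies of $A$ are changed separately.*

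**Proof.** Since $|A^\pm|\le\frac74|A|$, each of $A_p^\pm\mp A$ and $A_d^\pm\mp A$ lies between $\frac14\omega|A|$ and $5\omega|A|$. The corresponding bounds hold for $\pm b-\tilde b^\pm$. The slacks $s^\pm\ge0$ therefore give

$$
|Ax-b|\le5\omega(|A|x+|b|),\qquad s^++s^-\ge\tfrac12\omega(|A|x+|b|).
$$

The first inequality says that $x$ solves $Ax=b$ after entrywise relative changes of at most $5\omega$ (Oettli and Prager, 1964).

If $y_i^+$ and $y_i^-$ are both positive, then $s_i^\pm=0$, so $x_j=0$ whenever $A_{ij}\ne0$. Subtracting $\min(y_i^+,y_i^-)$ from both multipliers changes $z_j$ only for such $j$, and increases it. We may thus assume that $y_i^+y_i^-=0$ for all $i$. As row $i$ of the dual matrix, take that of $A_d^+$ if $y_i^+>0$, and that of $-A_d^-$ otherwise. □

## 7 Discussion

On a solvable problem (1), a relative change of $\omega$ in the entries is enough to hold the condition number of the step equations to $O((\Lambda+k)/\omega)$. Rank deficiency and failure of strict complementarity play no part in the bound. Poor scaling and high accuracy enter it through one logarithm, and enter the working precision through two. The same regularization absorbs the rounding errors, because its curvature dominates every sufficiently small entrywise perturbation of $M$.

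The results have limits. We do not prove that $A_p=A_d$ can be achieved, and Proposition 1 states what holds instead. The method needs the bound $\rho$ and does not certify infeasibility. The MINRES count assumes exact arithmetic, and the floating-point results need an exponent range that grows with $\Lambda$. The constants are not optimized, and we report no numerical experiments.

For linear optimization, Theorem 2(a) gives $O(\sqrt N\Lambda^2/\omega)$ products with matrices having the sparsity of $A$ or $A^T$. It remains open whether $\sqrt N$ can be replaced by a polynomial in $\Lambda$ and $1/\omega$, as it can for packing and covering problems.

## References

M. Arioli, I. S. Duff, and P. P. M. de Rijk. On the augmented system approach to sparse least-squares problems. Numer. Math., 55:667–684, 1989.

J. Arrizabalaga and Z. Manchester. Implicit primal-dual interior-point methods for quadratic programming. arXiv:2604.00364, 2026.

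D. Boob, S. Sawlani, and D. Wang. Faster width-dependent algorithm for mixed packing and covering LPs. In Advances in Neural Information Processing Systems 32, 2019.

S. Cipolla and J. Gondzio. Proximal stabilized interior point methods for quadratic programming and low-frequency-updates preconditioning techniques. arXiv:2205.01775, 2022.

M. P. Friedlander and D. Orban. A primal-dual regularized interior-point method for convex quadratic programs. Math. Program. Comp., 4(1):71–107, 2012.

M. Ghadiri, R. Peng, and S. S. Vempala. The bit complexity of efficient continuous optimization. arXiv:2304.02124, 2023.

A. Ghannad, D. Orban, and M. A. Saunders. A symmetric formulation of the linear system arising in interior methods for convex optimization with bounded condition number. Cahier du GERAD G–2020–37, 2020.

A. Greenbaum. Iterative Methods for Solving Linear Systems. SIAM, 1997.

N. J. Higham. Accuracy and Stability of Numerical Algorithms. SIAM, second edition, 2002.

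R. Mathias. Matrices with positive definite Hermitian part: inequalities and linear systems. SIAM J. Matrix Anal. Appl., 13(2):640–654, 1992.

R. D. C. Monteiro, J. W. O'Neal, and T. Tsuchiya. Uniform boundedness of a preconditioned normal matrix used in interior-point methods. SIAM J. Optim., 15(1):96–100, 2004.

Y. Nesterov and A. Nemirovskii. Interior-Point Polynomial Algorithms in Convex Programming. SIAM, 1994.

M. Neuenhofen and S. Bellavia. Stable interior-point method for convex quadratic programming with strict error bounds. arXiv:1711.01418, 2017.

W. Oettli and W. Prager. Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. Numer. Math., 6:405–409, 1964.

T. Pock and A. Chambolle. Diagonal preconditioning for first order primal-dual algorithms in convex optimization. In Proc. ICCV, 2011.

F. A. Potra and Y. Ye. Interior-point methods for nonlinear complementarity problems. J. Optim. Theory Appl., 88(3):617–642, 1996.

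S. Pougkakiotis and J. Gondzio. An interior point-proximal method of multipliers for convex quadratic programming. Comput. Optim. Appl., 78:307–351, 2021.

J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In Proc. STOC, 2017.

R. D. Skeel. Iterative refinement implies numerical stability for Gaussian elimination. Math. Comp., 35:817–832, 1980.

R. J. Vanderbei. Symmetric quasi-definite matrices. SIAM J. Optim., 5:100–113, 1995.

S. J. Wright. Effects of finite-precision arithmetic on interior-point methods for nonlinear programming. SIAM J. Optim., 12(1):36–78, 2001.

N. E. Young. Sequential and parallel algorithms for mixed packing and covering. In Proc. FOCS, 2001.
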